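# On the minimax rate of density estimation for smooth processes with independent position and velocity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the marginal density of a stationary, exponentially mixing process in $\mathbb R^d$ observed on $[0,T]$. The velocity is assumed non-degenerate and independent of the position, and the paths have $s>1$ derivatives in $L^p$ for a large $p$. For bounded densities in a Sobolev ball, and sufficiently large class constants, we find the minimax rate of the mean integrated squared error for all $d$ and $s$. The rate improves with $s$. It is the full $T^{-1}$-rate exactly when $s>(d+1)/2$, or $s=(d+1)/2$ and $d$ is odd. It is attained, without knowledge of either smoothness index, by Radon inversion of weighted hyperplane crossings.

*Keywords:* Density estimation; Level crossings; Minimax rates; Stationary processes

## 1. Introduction

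From $n$ independent observations, a density on $\mathbb R^d$ with $\beta$ derivatives can be estimated with squared error of order $n^{-2\beta/(2\beta+d)}$. Castellana and Leadbetter (1986) found that a continuous record on $[0,T]$ may allow the full rate $T^{-1}$, and the gain is commonly attributed to the irregularity of the sample paths (Bosq, 1997; Blanke and Bosq, 2000). In higher dimensions Brownian irregularity is not enough. For diffusions the pointwise rates are $(\log T)/T$ when $d=2$ and $T^{-2\beta/(2\beta+d-2)}$ when $d\ge3$ (Dalalyan and Reiß, 2007; Amorino and Gloter, 2021). For differentiable paths the kernel estimator does worse: with bandwidth $h$ its variance is typically of order $\log(h^{-1})/T$ when $d=1$ (Blanke and Bosq, 1997; Sköld and Hössjer, 1999) and $h^{1-d}/T$ when $d\ge2$. Kernel estimators of the joint density of position and velocity in kinetic diffusions are studied by Delattre et al. (2022) and Dexheimer and Strauch (2022).

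Sköld and Hössjer (1999, Section 4) noticed that when $d=1$ and $X_0$ is independent of $X_0'$, the logarithm can be removed by counting level crossings. This independence holds for any set of Cartesian coordinates of a mechanical system in thermal equilibrium, whether or not these coordinates form a Markov process. We ask how much it is worth.

We will show that it turns smoothness of the paths into an advantage, and that enough smoothness removes the effect of the dimension on the rate. Suppose that the process is exponentially mixing, that its velocity is non-degenerate, that its paths have $s>1$ derivatives in $L^p$ for a large $p$, and that its density is bounded with Sobolev smoothness $\beta\ge0$. With $\beta_*=\max(\beta,s-1)$, the minimax mean integrated squared error is then of order

$$
\delta_T=\begin{cases}
T^{-2\beta_*/(2\beta_*+d+1-2s)}, & s<(d+1)/2,\\
(\log T)/T, & s=(d+1)/2 \text{ and } d \text{ even},\\
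T^{-1}, & \text{otherwise.}
\end{cases}\tag{1.1}
$$

We call the last case the *full-rate case*. There our estimator needs no bandwidth and no assumption on the density, and it is asymptotically normal. In three dimensions, for example, it is enough that the acceleration has high moments. If independence is dropped, the minimax rate is the discrete-time rate however smooth the paths are.

Several ingredients have a history. Integration by parts is used to reduce the variance of density estimators in Malliavin calculus (Malliavin and Thalmaier, 2006) and in the force estimators of molecular simulation (Borgis et al., 2013; Rotenberg, 2020). These methods use the model or the forces, whereas we integrate by parts repeatedly along the observed path. Separating the velocities that are nearly orthogonal to the frequency is the idea behind velocity averaging (Golse et al., 1988). Our least favourable processes are built from Hamiltonian Monte Carlo moves (Duane et al., 1987) in a random potential. To our knowledge the rates (1.1) and the threshold $(d+1)/2$ are new.

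## 2. The weighted crossing estimator

Let $X_t$, $t\in\mathbb R$, be strictly stationary in $\mathbb R^d$ and put $\varphi(\xi)=Ee^{i\xi\cdot X_0}$. We write $\xi=r\omega$ with $r=|\xi|$. Let $\alpha(t)$ be the strong mixing coefficient between $\sigma(X_u;u\le0)$ and $\sigma(X_u;u\ge t)$. For a number $a$, $\|\cdot\|_a$ is the norm of $L^a(P)$. For a set $A\subset\mathbb R^d$, $\|\cdot\|_A$ is the norm of $L^2(A)$, and $A=\mathbb R^d$ is omitted. Complex $L^2$-spaces are regarded as real Hilbert spaces.

Fix $s>1$ and write $s=m+\gamma$ with $m$ an integer and $0<\gamma\le1$. Put

$$
\nu=d+1-2s,\qquad \gamma_1=\min(1,s-1),\qquad q=8d/\gamma_1,
$$

and fix a finite $p\ge(m+d+2)q$. Let $\mathcal P(s,\beta,M)$ be the class of processes satisfying the following assumptions.

1. $X_0$ and $X_0'$ are independent, and $P(|\omega\cdot X_0'|\ge2/M)\ge1/M$ for all unit vectors $\omega$.
2. The paths are $m$ times continuously differentiable, $\|X_0^{(k)}\|_p\le M$ for $1\le k\le m$, and $\|X_t^{(m)}-X_0^{(m)}\|_p\le Mt^\gamma$ for $0<t\le1$.
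3. $\alpha(t)\le Me^{-t/M}$ for $t>0$.
4. $X_0$ has a density $f\le M$, and $\int|\xi|^{2\beta}|\varphi(\xi)|^2\,d\xi\le M$.

Throughout, $T\ge20$. Constants $C$ and $c$ depend only on $d,s,\beta,p,M$ and on fixed auxiliary functions.

Choose a smooth even weight $w:\mathbb R\to[0,1]$ with $w(v)=0$ for $|v|\le1/M$ and $w(v)=1$ for $|v|\ge2/M$. Choose a smooth taper $\chi\ge0$, supported in $[0,2]$, with $\sum_{j\in\mathbb Z}\chi(t-j)=1$. Define

$$
Z_j(\xi)=\int\chi(t-j)\,e^{i\xi\cdot X_t}\,w(\omega\cdot X_t')\,dt,\qquad
D_j(\omega)=\int\chi(t-j)\,w(\omega\cdot X_t')\,dt .
$$

Let $\bar Z$ and $\bar D$ be their averages over $j=0,\dots,n-1$, where $n=\lfloor T\rfloor-1$, and let $\hat D=\max(\bar D,1/(2M))$. The estimator is

$$
\hat f_h(x)=(2\pi)^{-d}\int_{|\xi|<1/h}e^{-i\xi\cdot x}\,\frac{\bar Z(\xi)}{\hat D(\omega)}\,d\xi, \tag{2.1}
$$

and $\hat f_0$ denotes its $L^2$-limit as $h\to0$, when this exists.

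By a change of variables, $r\mapsto Z_0(r\omega)$ is the Fourier transform of

$$
u\mapsto\sum_{t:\ \omega\cdot X_t=u}\chi(t)\,\frac{w(\omega\cdot X_t')}{|\omega\cdot X_t'|}.
$$

Thus (2.1) estimates the Radon transform of $f$ by weighted counts of hyperplane crossings, and inverts it. When $d=1$, apart from taper and normalization, the weight $w=1$ would give the occupation-time density and $w(v)=|v|$ the crossing estimator of Sköld and Hössjer (1999). Our weight discards the nearly tangential crossings. By assumption 1 this only multiplies the mean by an estimable factor:

$$
\mu(\xi):=EZ_0(\xi)=\varphi(\xi)D(\omega),\qquad D(\omega):=ED_0(\omega)\ge1/M. \tag{2.2}
$$

What is gained is that the count becomes as smooth as the velocity. Write $A_R=\{R\le|\xi|<2R\}$.

**Theorem 2.1.** *Under assumption 2 we have, for all $R\ge1$,*

$$
\big(E\|Z_0\|_{A_R}^4\big)^{1/2}\le CR^{\nu}. \tag{2.3}
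$$

*If $s$ is an integer, then also*

$$
E\Big(\int|\xi|^{-\nu}|Z_0(\xi)|^2\,d\xi\Big)^2\le C. \tag{2.4}
$$

*Suppose that, in addition to assumption 2, $X_0$ has a density $f\le M$, and define $q_1>2$ by $1/q_1=1/2-1/q$. Then for every non-random $g$ vanishing outside $A_R$ with $\|g\|\le1$,*

$$
\Big\|\int Z_0\,g\,d\xi\Big\|_1\le CR^{1-s},\qquad
\Big\|\int Z_0\,g\,d\xi\Big\|_{q_1}\le CR^{(1-s)/2}. \tag{2.5}
$$

**Proof.** For any $\omega\in\mathbb R^d$ with $|\omega|\le2$, put $Y_t=\omega\cdot X_t$ and

$$
B^0=\chi\, w(Y')/Y',\qquad B^{k+1}=(B^k)'/Y',\qquad B=B^{m-1},
$$

all taken to be zero where $|Y'|\le1/M$. By induction, $B^k_t$ is a finite sum of terms

$$
\chi^{(j)}(t)\,b(Y_t')\,Y_t^{(k_1)}\cdots Y_t^{(k_l)},\qquad l\le k,\quad 2\le k_1,\dots,k_l\le k+1, \tag{2.6}
$$

where $b$ is smooth, is bounded together with each of its derivatives, and vanishes on $[-1/M,1/M]$.

Let $\eta$ be a smooth probability density supported in $[-1,1]$. Put $\tilde B_t=\int B_{t-u/R}\,\eta(u)\,du$ and

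$$
\Lambda^1_t=(B_t-\tilde B_t)Y_t',\qquad
\Lambda_t^2=\tilde B_t'/R=\int(B_{t-u/R}-B_t)\,\eta'(u)\,du .
$$

Both vanish outside $[-1,3]$. For a compactly supported $C^1$ function $G$ we have $\int e^{irY}GY'\,dt=(i/r)\int e^{irY}G'\,dt$. Applying this to $B^0,\dots,B^{m-2}$ and then to $\tilde B$ gives, for $|\omega|=1$,

$$
\begin{aligned}
Z_0(r\omega)&=(i/r)^{m-1}\int e^{irY_t}B_tY_t'\,dt\\
&=(i/r)^{m-1}\int e^{irY_t}\big(\Lambda_t^1+(iR/r)\Lambda_t^2\big)\,dt.
\end{aligned}\tag{2.7}
$$

By assumption 2, $\|X_t^{(k)}-X_{t'}^{(k)}\|_p\le M|t-t'|^\gamma$ for $1\le k\le m$ and $|t-t'|\le1$. After at most $d+1$ differentiations in $\omega$, a term (2.6) contains at most $m+d$ unbounded factors, all components of $X',\dots,X^{(m)}$. Taking an increment in $t$ and multiplying by $Y_t'$ adds at most two more. Since $p\ge(m+d+2)q$, Hölder's inequality gives

$$
\|\partial_\omega^a\Lambda_t^j\|_q\le CR^{-\gamma},\qquad |a|\le d+1,\quad j=1,2, \tag{2.8}
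$$

uniformly in $t$ and $|\omega|\le2$.

To prove (2.3), note that $\|X_t'-X_0'\|_p\le Mt^{\gamma_1}$ for $t\le1$. By Kolmogorov's criterion (Revuz and Yor, 1999, Theorem I.2.1), the Hölder constant $\Delta$ of order $\gamma_1/2$ of $X'$ on $[0,2]$ satisfies $\|\Delta\|_p\le C$. Divide $[0,2]$ into $N=1+\lfloor2(2M\Delta)^{2/\gamma_1}\rfloor$ equal intervals. Then $\|N\|_4\le C$, and $X'$ oscillates by at most $1/(2M)$ on each interval.

Fix a unit vector $\omega$, and call an interval *fast* if $|Y'|>1/M$ somewhere in it. On a fast interval $Y$ is monotone with $|Y'|\ge1/(2M)$. Both $\Lambda^j$ vanish outside the $1/R$-neighbourhood $\mathcal T$ of the fast intervals, and for every $y$,

$$
\mathrm{Leb}\{t\in\mathcal T;\ |Y_t-y|\le1/R\}\le(4M+2)N/R .
$$

Let $\Phi\ge\mathbf 1_{[-2,2]}$ be a multiple of the Fejér kernel whose Fourier transform is supported in $[-1,1]$. Inserting $\Phi(r/R)$, expanding the square and using $2|xy|\le x^2+y^2$, we obtain

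$$
\begin{aligned}
\int_0^{2R}\Big|\int e^{irY_t}\Lambda_t^j\,dt\Big|^2dr
&\le CR\iint_{|Y_t-Y_{t'}|\le1/R}|\Lambda_t^j\Lambda_{t'}^j|\,dt\,dt'\\
&\le CN\int(\Lambda_t^j)^2\,dt.
\end{aligned}\tag{2.9}
$$

By (2.8) and $q\ge8$, the right-hand side has $L^2(P)$-norm at most $CR^{-2\gamma}$. In polar coordinates, (2.7) now bounds the left-hand side of (2.3) by $CR^{d-1}R^{-2(m-1)}R^{-2\gamma}=CR^\nu$.

If $s$ is an integer, then $\gamma=1$ and $r^{-\nu}r^{d-1}=r^{2m}$. By (2.9), the variables

$$
\int_{|\omega|=1}\int_0^{2R}\Big|R\int e^{irY_t}\Lambda_t^2\,dt\Big|^2dr\,d\omega
$$

are bounded in $L^2(P)$ uniformly in $R$. As $R\to\infty$,

$$
\Big|R\int e^{irY}\Lambda^2\,dt\Big|=r\Big|\int e^{irY}\tilde BY'\,dt\Big|\to r^m|Z_0(r\omega)|,
$$

so (2.4) follows from Fatou's lemma.

For (2.5), multiply $\Lambda_t^j$ by a smooth function of $\omega$ which equals 1 on the unit sphere and is supported in $\{|\omega|<2\}$. Expand the product in a Fourier series on $[-\pi,\pi]^d$. By (2.8), on the unit sphere,

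$$
\Lambda_t^j=\sum_{k\in\mathbb Z^d}\Lambda_{t,k}^j\,e^{ik\cdot\omega},\qquad
\|\Lambda_{t,k}^j\|_q\le CR^{-\gamma}(1+|k|)^{-d-1}.
$$

Hence, by (2.7),

$$
\int Z_0\,g\,d\xi=\sum_{j,k}\int_{-1}^3\Lambda_{t,k}^j\,g_{jk}(X_t)\,dt,
$$

where

$$
g_{jk}(x)=\int e^{i\xi\cdot x+ik\cdot\omega}\,(i/r)^{m-1}(iR/r)^{j-1}g(\xi)\,d\xi .
$$

Plancherel's theorem and $f\le M$ give $\|g_{jk}(X_t)\|_2\le CR^{1-m}$, and the first bound follows by the Cauchy–Schwarz inequality. We also have $\sup|g_{jk}|\le CR^{1-m+d/2}$. With $1/q_2=1/2-2/q$, interpolation gives

$$
\|g_{jk}(X_t)\|_{q_2}\le CR^{1-m+2d/q}=CR^{1-m+\gamma_1/4}.
$$

The second bound follows from Hölder's inequality, since $1/q_1=1/q+1/q_2$ and $\gamma_1\le s-1$. □

To pass from one block to the whole record we use the covariance inequality of Dehling and Philipp (1982). Let $U$ and $V$ take values in a separable Hilbert space and be measurable with respect to $\sigma$-fields with strong mixing coefficient $\alpha$. Then for $a>2$,

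$$
|E\langle U,V\rangle-\langle EU,EV\rangle|\le C\alpha^{1-2/a}\big(E\|U\|^a\,E\|V\|^a\big)^{1/a}. \tag{2.10}
$$

In particular, let $U_j$ be a fixed Hilbert-valued function of the path on $[j,j+2]$. Under assumption 3 the average of $n$ consecutive $U_j$ satisfies

$$
E\|\bar U-EU_0\|^2\le C_a\,n^{-1}\big(E\|U_0\|^a\big)^{2/a}. \tag{2.11}
$$

The random denominator is harmless. Let $\tilde\mu$ be any estimator of $\mu$, and let $\tilde f$ be the inverse Fourier transform of $\tilde\mu/\hat D$. By (2.2),

$$
|\tilde\mu/\hat D-\varphi|\le2M\big(|\tilde\mu-\mu|+|\varphi|\,|\bar D-D|\big).
$$

By (2.11), $E(\bar D(\omega)-D(\omega))^2\le C/T$ for each $\omega$. Therefore

$$
E\|\tilde f-f\|^2\le C\,E\|\tilde\mu-\mu\|^2+C\|\varphi\|^2/T. \tag{2.12}
$$

**Theorem 2.2.** *Let assumptions 1–3 hold with $s>(d+1)/2$, or with $s=(d+1)/2$ and $d\ge3$ odd. Then $X_0$ has a square integrable density $f$, the estimator $\hat f_0$ exists almost surely, and*

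$$
E\|\hat f_0-f\|^2\le C/T .
$$

*Moreover, $T^{1/2}(\hat f_0-f)$ converges in distribution in $L^2(\mathbb R^d)$ to a zero mean Gaussian element.*

**Proof.** On the unit ball use $|Z_0|\le1$. Outside it, sum (2.3) over $R=1,2,4,\dots$ if $\nu<0$, and use (2.4) if $\nu=0$. This gives $E\|Z_0\|^4\le C$. By (2.2), $\|\varphi\|\le M\|\mu\|\le C$, so $f$ exists. The risk bound follows from (2.11) with $a=4$ and (2.12).

By the ergodic theorem, $\bar D(\omega)\to D(\omega)$ almost surely for each $\omega$. The convergence is uniform, because the Lipschitz constant of $\bar D$ is at most $Cn^{-1}\int_0^T|X_t'|\,dt$, which converges. Hence eventually $\hat D=\bar D$, and then

$$
\bar Z/\hat D-\varphi=\bar U/\bar D,\qquad U_j=Z_j-\varphi D_j .
$$

Here $EU_0=0$ and $E\|U_0\|^4<\infty$. A stationary real sequence with fourth moments and $\sum_k\alpha(k)^{1/2}<\infty$ obeys the central limit theorem (Ibragimov, 1962). Thus every finite-dimensional projection of $n^{1/2}\bar U$ has a Gaussian limit.

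Let $\Pi_k$ be the projection onto the orthogonal complement of the first $k$ vectors of an orthonormal basis. By (2.11),

$$
\sup_n\, nE\|\Pi_k\bar U\|^2\le C\big(E\|\Pi_kU_0\|^4\big)^{1/2}\to0\qquad\text{as }k\to\infty .
$$

So $n^{1/2}\bar U$ has a Gaussian limit in $L^2$. Slutsky's lemma and Plancherel's theorem finish the proof. □

**Corollary 2.1.** *Outside the full-rate case, the bandwidth $h=T^{-1/(2\beta_*+\nu)}$ gives $E\|\hat f_h-f\|^2\le C\delta_T$ for every process in $\mathcal P(s,\beta,M)$.*

**Proof.** The first bound in (2.5) gives $\|\mu\|_{A_R}\le CR^{1-s}$ by duality. Together with $|\mu|\le|\varphi|$ and assumption 4, this yields

$$
\|\mu\|_{A_R}^2\le CR^{-2\beta_*}. \tag{2.13}
$$

By (2.3), (2.11) and (2.12), with $R$ running through $1,2,4,\dots$,

$$
E\|\hat f_h-f\|^2\le CT^{-1}\sum_{R\le1/h}R^\nu+Ch^{2\beta_*}\le C\delta_T.\qquad\square
$$

**Remark 2.1.** So far assumption 3 has been used only through $\sum_k\alpha(k)^{1/2}<\infty$. The proof of Theorem 2.2 also works with the weight $(1+|\xi|^2)^\sigma$ in the norm, provided $0\le\sigma<s-(d+1)/2$. The theorem therefore holds in the Sobolev space of order $\sigma$, and by Sobolev embedding in the uniform norm when $s>d+1/2$.

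**Example 2.1.** The kernel estimator does not share these properties. Let $X$ have independent zero mean Gaussian coordinates with a smooth, compactly supported covariance function $\kappa\ge0$, $\kappa(0)=1$. For any $s$ and $\beta$ it belongs to $\mathcal P(s,\beta,M)$ when $M$ is large. For $|\xi|\ge1$,

$$
\mathrm{Var}\Big(\frac1T\int_0^Te^{i\xi\cdot X_t}dt\Big)
=\frac2T\int_0^T(1-t/T)\big(e^{-|\xi|^2(1-\kappa(t))}-e^{-|\xi|^2}\big)dt\ge\frac c{T|\xi|},
$$

as is seen by keeping only $t\le c/|\xi|$. For $d\ge2$ and small $h$, the integrated variance of the estimator with any fixed kernel is thus at least $ch^{1-d}/T$.

## 3. Rates

We now show that these bounds cannot be improved. The infimum below is over all estimators based on $X_t$, $t\in[0,T]$.

**Theorem 3.1.** *Let $d\ge1$, $s>1$ and $\beta\ge0$, and let $p$ be as in Section 2. There is $M_0=M_0(d,s,\beta,p)$ such that, for $M\ge M_0$ and $\delta_T$ as in* (1.1),

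$$
c\,\delta_T\le\inf_{\tilde f}\ \sup_{\mathcal P(s,\beta,M)}E\|\tilde f-f\|^2\le C\delta_T .
$$

**Proof.** The upper bound is given by Theorem 2.2 and Corollary 2.1. For the lower bound we let a particle make a sequence of moves, each in equilibrium with a randomly drawn density. The marginal density is the mean of the random one, and a move reveals the random density only along a line. No constant in this proof depends on $M$.

*Step 1: The densities.* Let $\psi$ be the $d$-fold tensor product of a compactly supported orthonormal wavelet with more than $\max(s,\beta)+2$ continuous derivatives (Daubechies, 1992). For $\iota=(l,j)$ put $\psi_\iota(x)=2^{ld/2}\psi(2^lx-j)$. These functions are orthonormal and integrate to zero.

In the full-rate case let $\mathcal L=\{0\}$. Otherwise let $J$ be the largest integer with $2^{J(2\beta_*+\nu)}\le T$, and put $\mathcal L=\{J\}$ if $\nu>0$ and $\mathcal L=\{0,\dots,J\}$ if $\nu=0$. In the last case $d$ is even, so $\gamma=1/2$. In all cases

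$$
T^{-1}\sum_{l\in\mathcal L}2^{l\nu}\ge c\,\delta_T. \tag{3.1}
$$

Since $2\beta_*+\nu\ge d-1$, we also have $2^{l(d-1)}\le T$ for $l\in\mathcal L$.

Let $\mathcal J=\{(l,j);\ l\in\mathcal L,\ j\in\{1,\dots,2^l\}^d\}$, and let $F_0$ be the standard normal density on $\mathbb R^d$. For $\zeta\in[-1,1]^{\mathcal J}$ put

$$
F_\zeta=F_0+\sum_{\iota\in\mathcal J}\zeta_\iota b_l\psi_\iota,\qquad b_l=\varepsilon\,2^{-l(s-1+d/2)}.
$$

The sum is supported in a fixed cube. The derivatives of order $a\le m$ of its $l$th level are bounded by $C\varepsilon2^{l(a-s+1)}$. Moreover,

$$
\sum_{l\in\mathcal L}\min\big(2^{-l\gamma},2^{l(1-\gamma)}z\big)\le Cz^\gamma,\qquad z>0,
$$

because either $\mathcal L$ is a singleton or $\gamma=1/2$. Hence, for a small fixed $\varepsilon$, $F_\zeta$ is a density with

$$
F_0/2\le F_\zeta\le3F_0/2,\qquad F_\zeta=F_0e^{-W_\zeta}, \tag{3.2}
$$

where $W_\zeta$ and its derivatives up to order $m-1$ are bounded and $\gamma$-Hölder, uniformly in $\zeta$ and $T$.

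Put $\rho_l^2=c_02^{l(d-1)}/T$, with $c_0\le1/4$ to be chosen, so that $\rho_l\le1/2$. Given a parameter $\theta\in\{-1,1\}^{\mathcal J}$, draw $\zeta$ as follows. With probability $1/2$ let $\zeta=0$. Otherwise let the $\zeta_\iota$ be independent signs with means $\rho_l\theta_\iota$. Then

$$
f_\theta:=EF_\zeta=F_0+\sum_{\iota\in\mathcal J}\theta_\iota a_l\psi_\iota,\qquad a_l=\rho_lb_l/2,
$$

and

$$
2^{ld}a_l^2=c_0\varepsilon^2\,2^{l\nu}/(4T). \tag{3.3}
$$

By interpolation between integer orders, the $l$th level of $f_\theta-F_0$ has Sobolev norm of order $\beta_*$ at most $CT^{-1/2}2^{l(\beta_*+\nu/2)}$. The sum of these over $\mathcal L$ is bounded, so $f_\theta$ satisfies assumption 4 for large $M$.

*Step 2: One move.* Let $k=2$ if $s\ge2$. If $s<2$, let $k$ be an even integer with $(k-1)\gamma\ge1$. Draw $\zeta$ as above and then $x_0$ from $F_\zeta$. Independently draw $I$ uniformly from $\{1,\dots,d\}$, a standard normal $N$, and $V$ with density proportional to $e^{-v^k/k}$. Let $e_I$ be the $I$th coordinate vector. Fix a smooth non-decreasing function $\tau$ with $\tau(t)=0$ for $t\le0$ and $\tau(t)=1$ for $t\ge1$.

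If $\zeta\ne0$, solve

$$
\dot x=v^{k-1}e_I,\qquad \dot v=\partial_I\log F_\zeta(x),\qquad (x(0),v(0))=(x_0,V),
$$

and put $\Gamma(t)=x(N\tau(t))$. If $\zeta=0$, solve

$$
\dot x=v\,e_I,\qquad \dot v=-x_I,\qquad (x(0),v(0))=(x_0,N),
$$

and put $\Gamma(t)=x(V^{k-1}\tau(t))$.

Both vector fields are divergence free. They conserve $F_\zeta(x)e^{-v^k/k}$ and $F_0(x)e^{-v^2/2}$, respectively. The flows therefore exist for all times and preserve the initial law of $(x,v)$. Consequently, given $\zeta$, the position $\Gamma(t)$ has density $F_\zeta$ and is independent of $\Gamma'(t)$. In both cases $\Gamma'(t)$ is distributed as $\tau'(t)NV^{k-1}e_I$. Since this law does not involve $\zeta$, we have unconditionally that

$$
\Gamma(t)\text{ has density }f_\theta\text{ and is independent of }\Gamma'(t). \tag{3.4}
$$

*Step 3: Smoothness of a move.* Call a quantity *moderate* if it is at most $C(1+|x_0|+|N|+|V|)^C$. By (3.2), moderate quantities have moments of all orders, uniformly in $\theta$ and $T$. We claim that $\Gamma',\dots,\Gamma^{(m)}$ and the $\gamma$-Hölder constant of $\Gamma^{(m)}$ are moderate. By the chain rule it suffices to show this for $x(\cdot)$. It is clear when $\zeta=0$, so let $\zeta\ne0$. By the conservation law, $\sup|x|$ and $\sup|v|$ are moderate.

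If $s\ge2$, then $\ddot x_I=-x_I-\partial_IW_\zeta(x)$. When $s=2$ the claim follows because $W_\zeta$ is uniformly Lipschitz. When $s>2$ it follows by differentiating the equation $m-2$ times and using the bounds on $W_\zeta$.

If $s<2$, then $m=1$ and $\log F_\zeta$ is $\gamma$-Hölder on the orbit with a moderate constant $H$. Consider a time interval of length $z$, and let $\bar v>0$ be the maximum of $|v|$ on it; if $\bar v=0$ there is nothing to prove. The particle travels at most $\bar v^{k-1}z$. By the conservation law we have, throughout the interval,

$$
\bar v^{k-1}-|v|^{k-1}\le\frac{\bar v^k-|v|^k}{\bar v}\le kH\,\bar v^{(k-1)\gamma-1}z^\gamma .
$$

This bounds the oscillation of $|\dot x_I|=|v|^{k-1}$. If $\dot x_I$ changes sign it vanishes somewhere, so in every case its oscillation is at most twice the bound. Since $(k-1)\gamma\ge1$, the claim follows.

*Step 4: A move decorrelates the position.* Given $\zeta=0$, the move replaces the coordinate $x_I$ by $x_I\cos\Theta+N\sin\Theta$, where $\Theta=V^{k-1}$. By Mehler's formula, the Hermite polynomial of multi-degree $(n_1,\dots,n_d)$ is an eigenfunction of this transition, with eigenvalue $d^{-1}\sum_jE\cos^{n_j}\Theta$. So given $\zeta=0$, the maximal correlation between $\Gamma(0)$ and $\Gamma(1)$ is at most

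$$
\lambda_0=1-(1-E|\cos\Theta|)/d<1 .
$$

Let $g_0$ and $g_1$ have mean 0 and variance 1 under $f_\theta$. By (3.2) their variances under $F_0$ are at least $2/3$. Keeping only the event $\zeta=0$, we get

$$
E\big(g_0(\Gamma(0))-g_1(\Gamma(1))\big)^2\ge\tfrac12(1-\lambda_0)\big(\mathrm{Var}_{F_0}g_0+\mathrm{Var}_{F_0}g_1\big)\ge\tfrac23(1-\lambda_0).
$$

The unconditional maximal correlation is thus at most $\lambda=1-(1-\lambda_0)/3<1$.

*Step 5: The process.* Since $\Gamma(0)$ and $\Gamma(1)$ have the same law, there is a stationary Markov chain $\Gamma_j$, $j\in\mathbb Z$, in which $\Gamma_{j+1}$ is drawn from the conditional law of $\Gamma$ given $\Gamma(0)=\Gamma_j(1)$. Take an independent unit rate Poisson process $\Pi$. Let $\dots<S_0\le0<S_1<\cdots$ be those of its points that have no other point within distance 1. Define

$$
X_t=\Gamma_j(t-S_j),\qquad S_j\le t<S_{j+1}.
$$

This process is stationary and has $C^m$ paths.

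Conditioning on $\Pi$ and using (3.4), we see that $X_0$ has density $f_\theta$ and is independent of $X_0'$. The law of $X_0'$ is that of $\tau'(-S_0)NV^{k-1}e_I$, which does not depend on $\theta$ or $T$. Every unit vector has a coordinate of modulus at least $d^{-1/2}$, so assumption 1 holds for large $M$. Assumption 2 follows from Step 3, since the path on $[0,1]$ involves only $\Gamma_0$ and $\Gamma_1$.

For assumption 3, let $t>3$, $A\in\sigma(X_u;u\le0)$ and $A'\in\sigma(X_u;u\ge t)$. Let $n_t$ be the number of $S_j$ in $(0,t-1]$. The event $A$ is determined by $(S_j,\Gamma_j)_{j\le0}$, and $A'$ by $(S_j,\Gamma_j)_{j>n_t}$. By stationarity of the chain, $P(A|\Pi)$ depends only on $\Pi\cap(-\infty,1]$ and $P(A'|\Pi)$ only on $\Pi\cap[t-2,\infty)$. These two variables are therefore independent. Step 4 and the Markov property give

$$
|\mathrm{Cov}(\mathbf 1_A,\mathbf 1_{A'})|=|E\,\mathrm{Cov}(\mathbf 1_A,\mathbf 1_{A'}|\Pi)|\le E\lambda^{n_t}.
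$$

Independently for each $j$, and with a fixed positive probability, the interval $[4j,4j+4)$ contains exactly one Poisson point and this point lies in $(4j+1,4j+3)$. Hence $E\lambda^{n_t}\le Ce^{-ct}$. We have shown that $X\in\mathcal P(s,\beta,M)$ for all $\theta$ and $T$, once $M\ge M_0$.

*Step 6: The information in the record.* Let $\theta$ and $\theta'$ differ only at $\iota=(l,j)$. For a single move, let $\mathcal A$ be the event that the line $x_0+\mathbb Re_I$ meets the support of $\psi_\iota$. This confines $d-1$ coordinates of $x_0$ to intervals of length $C2^{-l}$, so $P(\mathcal A)\le C2^{-l(d-1)}$ under both parameters.

The move is a function of

$$
\big(\mathbf 1_{\{\zeta=0\}},\ (\zeta_{\iota'})_{\iota'\ne\iota},\ \zeta_\iota\mathbf 1_{\mathcal A},\ x_0,\ I,\ N,\ V\big).
$$

The likelihood ratio of this vector is 1 on $\{\zeta=0\}$. It is also 1 outside $\mathcal A$, since there $F_\zeta(x_0)$ does not involve $\zeta_\iota$. On the remaining event it equals $(1\pm\rho_l)/(1\mp\rho_l)$, which is within $4\rho_l$ of 1. The Kullback–Leibler divergence is bounded by the $\chi^2$-divergence, so for one move it is at most $C\rho_l^22^{-l(d-1)}=Cc_0/T$.

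The record on $[0,T]$ is a function of $\Pi$ and $\Gamma_0,\dots,\Gamma_{\lceil T\rceil}$. By the chain rule, the expected divergence of a move given its starting point is at most the divergence of the whole move. The divergence between the two laws of the record is therefore at most $Cc_0$. We choose $c_0$ so that this is at most $1/2$. By Pinsker's inequality the total variation distance is then at most $1/2$.

We finish with Assouad's argument (see Tsybakov, 2009). For an estimator $\tilde f$, put $\tilde a_\iota=\langle\tilde f-F_0,\psi_\iota\rangle$. Since $(y-a_l)^2+(y+a_l)^2\ge2a_l^2$ for all $y$, the average of $E(\tilde a_\iota-\theta_\iota a_l)^2$ over two such neighbouring parameters is at least $a_l^2/2$. Averaging over all $\theta$ and using Bessel's inequality, (3.3) and (3.1), we obtain

$$
\max_\theta E\|\tilde f-f_\theta\|^2\ge\frac12\sum_{l\in\mathcal L}2^{ld}a_l^2\ge c\,\delta_T.\qquad\square
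$$

**Remark 3.1.** Independence is essential. If it is deleted from assumption 1 and $\beta>0$, the minimax rate is $T^{-2\beta/(2\beta+d)}$ for every $s$. The upper bound follows from (2.11), applied to the truncated empirical characteristic function of $X_1,\dots,X_n$. For the lower bound, let the moves with $\zeta\ne0$ stand still. Use a single level $J$, the largest with $2^{J(2\beta+d)}\le T$, and take $b_J=\varepsilon2^{-Jd/2}$ and $\rho_J^2=c_02^{Jd}/T$. The proof above then applies with $\mathcal A=\{x_0\in\mathrm{supp}\,\psi_\iota\}$.

**Remark 3.2.** The full rate is not due to a shortage of marginal densities. Let $G$ be smooth, supported in a fixed cube and small in $C^{m-1,\gamma}$, with $\int G=0$. Using the non-random density $F_0+2G$ for the moves with $\zeta\ne0$ gives a process with marginal density $F_0+G$ which satisfies assumptions 1–3.

**Example 3.1.** Let $X$ consist of the first $d$ coordinates of $Q$, where $(Q,V)$ is the stationary Langevin process

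$$
dQ_t=V_t\,dt,\qquad dV_t=-\nabla U(Q_t)\,dt-V_t\,dt+\sqrt2\,dW_t
$$

in any higher dimension. Suppose that $U$ is smooth, that $\nabla U(Q_0)$ has all moments, and that $x\cdot\nabla U(x)/|x|\to\infty$ as $|x|\to\infty$. The invariant density is proportional to $e^{-U(x)-|v|^2/2}$, so assumptions 1 and 2 hold with $s=3/2$. Assumption 3 follows from Wu (2001); see Dexheimer and Strauch (2022, Lemma 2.1).

Under assumption 4 the risk of (2.1) is of order at most $T^{-1}$ for $d=1$, $(\log T)/T$ for $d=2$, and $T^{-2\beta_*/(2\beta_*+d-2)}$ for $d\ge3$. Neither $U$ nor the other coordinates need be known. The lower bound of Theorem 3.1 concerns the whole class, and we do not claim it for this submodel.

**Example 3.2.** Suppose instead that friction and noise act only on unobserved coordinates, and that the second and third derivatives of $U$ are bounded. The same density is invariant. Now $X''$ consists of components of $-\nabla U(Q)$, and $X'''$ of components of $-\nabla^2U(Q)V$, so assumption 2 holds with $s=7/2$. Whenever such a system satisfies assumption 3, Theorem 2.2 gives the full rate for $d\le5$.

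## 4. Adapting to the rate

The bandwidth of Corollary 2.1 depends on $s$ and $\beta$. When $d=1$ we are always in the full-rate case and no bandwidth is needed. When $d\ge2$ we replace it by blockwise shrinkage, in the spirit of Efromovich (1985), with factors chosen on a separate part of the record.

Let $\bar Z^{(1)}$ and $\bar Z^{(2)}$ be the averages of the first and the last $\lfloor n/3\rfloor$ of $Z_0,\dots,Z_{n-1}$. For $R=1,2,4,\dots$ with $R\le T$, let $c_R\in[0,1]$ minimize $\|c\bar Z^{(1)}-\bar Z^{(2)}\|_{A_R}$. Put $\tilde\mu=\bar Z^{(1)}$ on the unit ball, $\tilde\mu=c_R\bar Z^{(1)}$ on these sets $A_R$, and $\tilde\mu=0$ elsewhere. Let $\tilde f$ be the inverse Fourier transform of $\tilde\mu/\hat D$. This estimator uses the constant in assumption 1, but neither $s$ nor $\beta$.

**Theorem 4.1.** *Let $d\ge2$. For every $s>1$ and $\beta\ge0$,*

$$
\sup_{\mathcal P(s,\beta,M)}E\|\tilde f-f\|^2\le C\delta_T .
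$$

**Proof.** Fix $R$ and work in $L^2(A_R)$. Put $e=\bar Z^{(2)}-\mu$ and $u=\bar Z^{(1)}/\|\bar Z^{(1)}\|_{A_R}$, with $u=0$ if the norm vanishes. The function $c_R\bar Z^{(1)}$ is the projection of $\bar Z^{(2)}$ onto the segment from 0 to $\bar Z^{(1)}$. Its distance to the projection of $\mu$ is at most $|\langle e,u\rangle|$. Hence

$$
\|\tilde\mu-\mu\|_{A_R}\le\min\big(\|\mu\|_{A_R},\|\bar Z^{(1)}-\mu\|_{A_R}\big)+|\langle e,u\rangle|. \tag{4.1}
$$

The variables $u$ and $e$ depend on parts of the path at least $T/4$ apart, and $\|e\|_{A_R}^2\le CR^d$. Apply (2.10) with $a=4$ to the Hilbert–Schmidt operators $e\otimes e$ and $u\otimes u$. Then use (2.11) with $a=q_1$ and the second bound in (2.5). This gives

$$
\begin{aligned}
E\langle e,u\rangle^2&\le\sup_{\|g\|_{A_R}\le1}E\langle e,g\rangle^2+C\alpha(T/4)^{1/2}R^d\\
&\le CR^{1-s}/T+Ce^{-cT}R^d .
\end{aligned}
$$

The sum of these bounds over dyadic $R\le T$ is at most $C/T$.

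Let $h=0$ in the full-rate case, and otherwise let $h$ be as in Corollary 2.1. In the minimum in (4.1), use the second entry for $R\le1/h$ and the first for $R>1/h$. By the proofs of Theorem 2.2 and Corollary 2.1, these terms and the unit ball contribute at most $C\delta_T$ to $E\|\tilde\mu-\mu\|^2$.

By (2.13), the sets $A_R$ with $R>T$ contribute at most $CT^{-2\beta_*}$. This is at most $C\delta_T$, because $2\beta_*+\nu\ge d-1\ge1$. The theorem now follows from (2.12). □
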